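\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title{An elementary proof of the sparseness of g-convex functions}
\author{Claude}
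\date{Autonomous unpublished manuscript}

\begin{abstract}
A function on a manifold is g-convex if it is convex along the geodesics of a connection. The sparseness theorem of Wang and Ye says that such functions are rare, even when the connection may be chosen freely. We give a short proof of this theorem from the implicit function theorem and basic properties of flows. It yields two stronger statements: \emph{(1)} On a compact manifold, the g-convex functions are exactly the locally constant ones. \emph{(2)} Outside a closed nowhere dense set of polynomials, g-convexity with respect to any connection, complete or not, allows at most one critical point.
\end{abstract}
\maketitle

\section{Introduction}
Convexity along geodesics is useful both in geometry, where it restricts the underlying manifold \cite{BO69,Yau74}, and in optimization, where a well-chosen metric can make a non-convex objective convex \cite{Udriste94,BCR26}. It is therefore natural to ask how often such a choice exists.

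\begin{problem}\label{prob}
How large is the set of smooth functions that can be made g-convex by choosing a metric or a connection?
\end{problem}

The main theorem of Wang and Ye \cite[Theorem~3.7]{WY24} answers Problem~\ref{prob} in three settings, and their proof draws on different results in each.
\begin{itemize}
\item[$\diamond$] On a connected complete Riemannian manifold of finite volume, g-convex functions are constant. This is quoted from Bishop and O'Neill \cite[Proposition~2.2]{BO69}.
\item[$\diamond$] On a compact manifold, g-convex functions are nowhere dense. This is derived from the density of Morse functions.
\item[$\diamond$] A generic polynomial that is g-convex for a geodesically complete connection has at most one critical point. This is derived from the generic count $(d-1)^n$ of complex critical points and from the connectedness of the critical set \cite[Proposition~3.6]{WY24}.
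\end{itemize}
The argument for that connectedness takes for granted that two points can be joined by a geodesic. This holds for a complete Riemannian metric, but it can fail for a complete connection, even on $\R^2$ (cf.~\cite{Bates98} and \cite[Example~2.1]{Sanchez00}). Thus the third statement needs a further global argument.

\subsection*{Main results}
We prove all three statements directly (cf.~Theorem~\ref{thm:main}), without Morse functions, Sard's theorem, algebraic geometry or geodesic connectedness. For the last two, the connection is used only to see that \emph{every critical point is a local minimizer} (cf.~Proposition~\ref{prop:local}). This settles the compact case at once. For polynomials, we take the exceptional set to be the boundary of the open set of polynomials having a non-degenerate saddle or maximum, so that it is automatically nowhere dense. Off this set, a g-convex polynomial has a positive definite Hessian wherever its gradient is small, and this leaves room for only one critical point (cf.~Proposition~\ref{prop:unique}). In particular, \emph{geodesic completeness is not needed}.

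Section~\ref{sec:density} is a complement and is not used in the proof. It shows that Proposition~\ref{prop:local}, together with a rescaling for monomials, also gives the decay of density for the four families of polynomials studied in \cite[Sections~5--8]{WY24}.

Several of our ingredients are classical. Proposition~\ref{prop:local} is a standard observation, and the restriction to geodesics through a maximizer already appears in \cite{WY24}. In the finite volume case, the idea of using a flow that does not shrink volume goes back to \cite{BO69,Yau74}, and we claim no novelty there. The closest result to Proposition~\ref{prop:unique} that we know is due to Pucci and Serrin \cite{PS84} (see also \cite{TSH26}): under the Palais--Smale condition, a function whose critical points are all local minimizers has a connected critical set. In place of that condition we use the norm of the vector field as a Lyapunov function, as in Krasovskii's method \cite{MY60}. Arguing on the boundary of a basin is likewise familiar from global stability theory \cite{HO62}, and the penalty term in our proof is the one in Ekeland's variational principle \cite{Ekeland74}.

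\section{Preliminaries}
\subsection{Notations}
Manifolds are smooth, of positive dimension and without boundary. Connections are smooth and torsion-free. We write $\overline{S}$ and $\partial S$ for the closure and the boundary of a set $S$, and $\R[x_1,\dots,x_n]_{\le d}$ for the space of polynomials of degree at most $d$. On $\R^n$, the symbols $\lVert\cdot\rVert$, $\grad$ and $\Hess$ have their Euclidean meaning.

\subsection{G-convex functions}
A function $f\in\mathcal{C}^\infty(\M)$ is \emph{g-convex} with respect to a connection $\nabla$ if $f\circ\gamma$ is convex for each geodesic $\gamma$ of $\nabla$. Since $(f\circ\gamma)''=\Hess_\nabla f(\dot\gamma,\dot\gamma)$, this amounts to $\Hess_\nabla f\succeq0$, where in a chart
\begin{equation}\label{eq:hess}
(\Hess_\nabla f)_{ij}=\partial_i\partial_jf-\sum_k\Gamma_{ij}^k\,\partial_kf.
\end{equation}
For a Riemannian metric, $\nabla$ is its Levi-Civita connection. Following \cite{WY24}, we let $A(\M)$ be the set of smooth functions that are g-convex for at least one connection. It contains the set $A^{\mathsf c}(\M)$ of those for which the connection can be chosen geodesically complete.

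\section{Criteria for g-convexity and sparseness}\label{sec:main}
We need one local and one global fact about critical points.

\begin{proposition}[Necessary condition for g-convexity]\label{prop:local}
Every critical point of $f\in A(\M)$ is a local minimizer.
\end{proposition}
\begin{proof}
Let $p$ be a critical point. For small $v\in\mathbb{T}_p\M$, the function $t\mapsto f(\exp_p(tv))$ is convex on $[0,1]$ with zero derivative at $0$. Hence $f(\exp_pv)\ge f(p)$, and the points $\exp_pv$ cover a neighborhood of $p$.
\end{proof}

\begin{proposition}[Sufficient condition for uniqueness]\label{prop:unique}
Let $f\in\mathcal{C}^\infty(\R^n)$ and $\varepsilon>0$. If $\Hess f\succ0$ on $W\coloneqq\{\lVert\grad f\rVert<\varepsilon\}$, then $f$ has at most one critical point.
\end{proposition}
\begin{proof}
Let $p$ be a critical point. As $\Hess f(p)$ is invertible, some closed ball $K$ centered at $p$ contains no other critical point. Decrease $\varepsilon$ until $W$ misses $\partial K$. Then the connected component $W_0$ of $W$ containing $p$ lies in $K$.

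Let $\varphi_t$, $t\ge0$, be the local flow of $-\grad f$. Along this flow $f$ is non-increasing, and
\[
\frac{d}{dt}\lVert\grad f\rVert^2=-2\Hess f(\grad f,\grad f)\le0\quad\text{on } W.
\]
Thus a trajectory that enters a component of $W$ never leaves it. Let $B$ be the open set of points whose forward trajectories meet $W_0$. It contains $W_0$ and misses the other components of $W$, all of which are open, so $\partial B\cap W=\emptyset$. Moreover, $f\ge\min_Kf$ on $\overline{B}$. Finally, whenever $\varphi_t(x)$ is defined, it lies in $B$ if and only if $x$ does. By continuity, a trajectory starting in $\partial B$ therefore stays in $\partial B$.

Suppose that $\partial B\ne\emptyset$. Since $f$ is bounded below on this closed set, $h(x)\coloneqq f(x)+\frac{\varepsilon}{2}\lVert x-p\rVert$ attains its minimum over $\partial B$ at some $z$. As $\lVert\grad f(z)\rVert\ge\varepsilon$, we obtain the contradiction
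\[
0\le\frac{d}{dt}\Big|_{t=0^+}h(\varphi_t(z))\le-\lVert\grad f(z)\rVert^2+\frac{\varepsilon}{2}\lVert\grad f(z)\rVert<0.
\]
Hence $B=\R^n$. Every critical point is fixed by the flow, so it lies in $W_0\subseteq K$ and equals $p$.
\end{proof}

\begin{theorem}[Sparseness]\label{thm:main}
Let $\M$ be a manifold and let $n,d$ be positive integers.
\begin{enumerate}[(a)]
\item If $f\in\mathcal{C}^\infty(\M)$ is g-convex for a complete Riemannian metric of finite volume, then $f$ is constant on each connected component of $\M$.\label{main:a}
\item If $\M$ is compact, then $A(\M)$ is the space of locally constant functions. It is closed and nowhere dense in $\mathcal{C}^\infty(\M)$ for the compact-open topology.\label{main:b}
\item There is an open dense set $U\subsetneq\R[x_1,\dots,x_n]_{\le d}$ such that each $f\in U\cap A(\R^n)$, and in particular each $f\in U\cap A^{\mathsf c}(\R^n)$, has at most one critical point.\label{main:c}
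\end{enumerate}
\end{theorem}
\begin{proof}
For \eqref{main:a}, all operators refer to the given metric. If $df\not\equiv0$, then the open set $V\coloneqq\{f>b,\ \lVert\grad f\rVert>c\}$ is non-empty for some $b\in\R$ and $c>0$. Away from the critical points, the unit field $X\coloneqq\grad f/\lVert\grad f\rVert$ satisfies
\[
X\lVert\grad f\rVert=\Hess f(X,X)\ge0,\qquad
\dive X=\frac{\tr\Hess f-\Hess f(X,X)}{\lVert\grad f\rVert}\ge0.
\]
By the first inequality, trajectories starting in $V$ stay in the closed set $\{\lVert\grad f\rVert\ge c\}$. They have unit speed, so by completeness the flow $\psi_t$ of $X$ is defined on $V$ for all $t\ge0$. By the second inequality, $\psi_t$ does not decrease volume. Since $Xf=\lVert\grad f\rVert$, we get
\[
0<\Vol(V)\le\Vol(\psi_t(V))\le\Vol(\{f>b+ct\}).
\]
The right side tends to $0$ as $t\to\infty$ because $\Vol(\M)<\infty$, a contradiction.

For \eqref{main:b}, let $f\in A(\M)$. On each component of $\M$, the set of maximizers of $f$ is non-empty and closed, and it is open by Proposition~\ref{prop:local}. Thus $f$ is locally constant. The converse is clear. The locally constant functions form a proper linear subspace of $\mathcal{C}^\infty(\M)$ that is closed under pointwise limits, so they form a closed set with empty interior.

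For \eqref{main:c} with $d=1$, take $U$ to be the set of non-constant polynomials. For $d\ge2$, let $S\subseteq\R[x_1,\dots,x_n]_{\le d}$ consist of the polynomials having a critical point at which the Hessian is invertible and has a negative eigenvalue. The set $S$ is open by the implicit function theorem, and it is disjoint from $A(\R^n)$ by Proposition~\ref{prop:local}. The boundary of an open set is closed and nowhere dense, so
\[
U\coloneqq\R[x_1,\dots,x_n]_{\le d}\setminus\partial S
\]
is open and dense. It omits $0$, since $0\notin S$ while $-t\lVert x\rVert^2\in S$ for all $t>0$.

Let $f\in U\cap A(\R^n)$. Then $f\notin\overline{S}$, so there is $\varepsilon>0$ such that $f-a^\tp x\notin\overline{S}$ whenever $\lVert a\rVert<\varepsilon$. Consider any point $y$ at which $a\coloneqq\grad f(y)$ has norm less than $\varepsilon$. The polynomial
\[
f-a^\tp x-t\lVert x-y\rVert^2
\]
has a critical point at $y$, with Hessian $\Hess f(y)-2tI_n$. If $\Hess f(y)$ had an eigenvalue $\le0$, this polynomial would lie in $S$ for all small $t>0$, forcing $f-a^\tp x\in\overline{S}$. Hence $\Hess f(y)\succ0$, and Proposition~\ref{prop:unique} completes the proof.
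\end{proof}

\begin{remark}
We compare the statement with \cite[Theorem~3.7]{WY24}.
\begin{itemize}
\item[$\diamond$] That theorem tacitly assumes that $\M$ is connected in \eqref{main:a}, that $\dim\M\ge1$ in \eqref{main:b} and that $d\ge1$ in \eqref{main:c}. It is false otherwise, so Theorem~\ref{thm:main} contains it in full.
\item[$\diamond$] The proof of \eqref{main:b} applies to the compact-open $\mathcal{C}^k$ topology for every $0\le k\le\infty$.
\end{itemize}
\end{remark}

\begin{example}
For arbitrary connections, one cannot take $U$ to be the set of polynomials with only non-degenerate critical points. The well-known polynomial
\[
f=(x_1^2-1)^2+(x_1^2x_2-x_1-1)^2
\]
has just two critical points, $(-1,0)$ and $(1,2)$, and $\Hess f\succ0$ at both (see \cite{Sontag13} for more such examples). Let $\chi\ge0$ be a smooth function that equals $1$ near these points and is supported in $\{\Hess f\succ0\}$. As in \cite[Propositions~3.2 and 3.4]{WY24}, set $\Gamma_{ij}^k\coloneqq(1-\chi)\,\partial_i\partial_jf\,\partial_kf/\lVert\grad f\rVert^2$. Then \eqref{eq:hess} gives $\Hess_\nabla f=\chi\Hess f\succeq0$, so $f\in A(\R^2)$.
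\end{example}

\section{g-convex polynomials of special form}\label{sec:density}
Wang and Ye also classify the g-convex members of four families of polynomials, and deduce that their density tends to zero. We show that the decay can be obtained without the classification. The next lemma takes the place of the Littlewood--Offord estimate used in \cite{WY24}. Much sharper estimates of this kind are known by deeper methods \cite{DPSZ02}.

\begin{lemma}\label{lem:random}
Let $d\ge2$ and $f=\sum_{j=0}^da_jx^j$, where $a=(a_1,\dots,a_d)$ is uniform in $[-r,r]^d$. The probability that all critical points of $f$ are local minimizers is $O(1/\log d)$.
\end{lemma}
\begin{proof}
We may take $r=1$. On the event in question, $f\ge f(0)$ holds on $[0,1]$ or on $[-1,0]$. Indeed, otherwise $f$ would be non-constant with a local maximizer in $(-1,1)$, which cannot also be a local minimizer. By symmetry, it suffices to bound the probability that $f\ge f(0)$ on $[0,1]$. For $1\le k\le m\coloneqq\lfloor\log_2d\rfloor$, put
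\[
t_k\coloneqq1-2^{-k},\qquad v_k\coloneqq2^{-k/2}(1,t_k,\dots,t_k^{d-1}),\qquad Y_k\coloneqq\langle v_k,a\rangle.
\]
If $f\ge f(0)$ on $[0,1]$, then $F(a)\coloneqq\sum_{k=1}^m\max(-Y_k,0)$ vanishes.

Since $t_k^j\ge1/4$ for $j<2^k$, we have $\lVert v_k\rVert\ge1/4$. Also $\E Y_k^2=\lVert v_k\rVert^2/3$ and $\E Y_k^4\le3(\E Y_k^2)^2$, so H\"older's inequality gives $\E|Y_k|\ge(\E Y_k^2)^{3/2}(\E Y_k^4)^{-1/2}\ge1/12$. As $Y_k$ is symmetric, $\E F\ge m/24$. On the other hand,
\[
0\le\langle v_k,v_l\rangle\le\frac{2^{-(k+l)/2}}{1-t_kt_l}\le2^{-|k-l|/2},
\]
whence $\lVert\grad F\rVert^2\le\sum_{k,l}\langle v_k,v_l\rangle\le6m$ almost everywhere. The Poincar\'e inequality on the cube states that $\Var F\le(4/\pi^2)\,\E\lVert\grad F\rVert^2$ for every Lipschitz function $F$ on $[-1,1]^d$ \cite[Chapter~4]{BGL14}. By Chebyshev's inequality, $F=0$ has probability at most $\Var F/(\E F)^2=O(1/m)$.
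\end{proof}

\begin{corollary}[Density]\label{cor:density}
Let $r>0$ and $d\ge2$. The probability that $f\in A(\R^n)$ is:
\begin{enumerate}[(a)]
\item $O(n/\log d)$, if $f=\sum_{i=1}^nf_i(x_i)$ with each $f_i$ as in Lemma~\ref{lem:random}. The univariate case is $n=1$.\label{den:a}
\item At most $2^{-n}$ (resp.\ exactly $2^{-\binom{n+1}{2}}$), if $f=x^\tp Qx+b^\tp x+c$ with $Q$ uniform among symmetric matrices of Frobenius (resp.\ operator) norm at most $r$.\label{den:b}
\item At most $(nd+1)/\binom{n+d}{n}$, if $f=cx^\alpha$ with $c\ne0$ and $\alpha$ uniform among exponents of total degree at most $d$.\label{den:c}
\end{enumerate}
\end{corollary}
\begin{proof}
For \eqref{den:a}, let $f\in A(\R^n)$. If every $f_i$ has a critical point, then each critical point of $f_1$ extends to one of $f$, and so is a local minimizer of $f_1$ by Proposition~\ref{prop:local}. Otherwise some $f_i$ has no critical point. In both cases, the event of Lemma~\ref{lem:random} occurs for some $f_i$.

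For \eqref{den:b}, $Q$ is almost surely invertible, and then $f$ has a critical point. By Proposition~\ref{prop:local}, such an $f$ lies in $A(\R^n)$ only if $Q\succeq0$, and the converse is clear. The Frobenius ball is invariant under sign changes of the diagonal entries, which gives the bound $2^{-n}$. The operator ball is mapped onto its positive semidefinite part by $Q\mapsto(Q+rI_n)/2$, which gives the exact value. The use of this map is credited to Bryant in \cite{WY24}.

For \eqref{den:c}, let $f\in A(\R^n)$ be homogeneous of degree $k\ge2$. By \eqref{eq:hess}, $s^{2-k}(\Hess_\nabla f)(sx)\to\Hess f(x)$ as $s\to0^+$, so $f$ is convex. A convex function that vanishes on all coordinate axes is bounded above by $0$, hence identically zero. Thus a g-convex monomial involves at most one variable, which leaves $nd+1$ of the $\binom{n+d}{n}$ exponents.
\end{proof}

\begin{remark}
Corollary~\ref{cor:density} concerns decay only. We do not reprove the classifications, the dimension formulas or the exact monomial count of \cite{WY24}. The value $2^{-\binom{n+1}{2}}$ in \cite[Theorem~6.7]{WY24} should be read in the operator norm. For the Frobenius norm and $n=2$, the positive semidefinite cone is circular with half-angle $\pi/4$, and the density is $(2-\sqrt2)/4$.
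\end{remark}

\begin{thebibliography}{99}
\bibitem{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{Bates98} L.~Bates, You can't get there from here, \emph{Differential Geom. Appl.} 8 (1998), 273--274.
\bibitem{BO69} R.~L.~Bishop and B.~O'Neill, Manifolds of negative curvature, \emph{Trans. Amer. Math. Soc.} 145 (1969), 1--49.
\bibitem{BCR26} N.~Boumal, C.~Criscitiello and Q.~Rebjock, Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.
\bibitem{DPSZ02} A.~Dembo, B.~Poonen, Q.-M.~Shao and O.~Zeitouni, Random polynomials having few or no real zeros, \emph{J. Amer. Math. Soc.} 15 (2002), 857--892.
\bibitem{Ekeland74} I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{HO62} P.~Hartman and C.~Olech, On global asymptotic stability of solutions of differential equations, \emph{Trans. Amer. Math. Soc.} 104 (1962), 154--178.
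\bibitem{MY60} L.~Markus and H.~Yamabe, Global stability criteria for differential systems, \emph{Osaka Math. J.} 12 (1960), 305--317.
\bibitem{PS84} P.~Pucci and J.~Serrin, Extensions of the mountain pass theorem, \emph{J. Funct. Anal.} 59 (1984), 185--210.
\bibitem{Sanchez00} M.~S\'anchez, Geodesic connectedness of semi-Riemannian manifolds, arXiv:math/0005039, 2000.
\bibitem{Sontag13} E.~D.~Sontag, A remark about polynomials with specified local minima and no other critical points, arXiv:1302.0759, 2013.
\bibitem{TSH26} V.~Thoma, Z.~Shen and N.~He, On the connectedness of sublevel sets in invex optimization, arXiv:2604.12045, 2026.
\bibitem{Udriste94} C.~Udri\c{s}te, \emph{Convex Functions and Optimization Methods on Riemannian Manifolds}, Kluwer, 1994.
\bibitem{WY24} Y.~Wang and K.~Ye, The sparseness of g-convex functions, arXiv:2409.14434, 2024.
\bibitem{Yau74} S.-T.~Yau, Non-existence of continuous convex functions on certain Riemannian manifolds, \emph{Math. Ann.} 207 (1974), 269--270.
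\end{thebibliography}

\end{document}
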